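# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR DRIFT ESTIMATION FROM I.I.D. DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift of a scalar diffusion is estimated from $N$ independent paths observed on a fixed time interval, by penalized least squares over a random collection of spaces. Comte and Genon-Catalot proved oracle inequalities for this estimator, for a bounded and for an unbounded diffusion coefficient, in empirical and in integral norm. We obtain all four inequalities from one short argument. A single event governs the collection of models and the comparison of norms, and a Gaussian integral replaces chaining. The leading constants are explicit, and two assumptions of the unbounded case are removed.

*MSC2020 subject classifications.* 62G07, 62M05.

*Key words and phrases.* Diffusion process, method of mixtures, model selection, nonparametric drift estimation, projection estimators.

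## 1. Introduction

Let $X_1,\dots,X_N$ be observed continuously on $[0,T]$, where

$$dX_i(u)=b(X_i(u))\,du+\sigma(X_i(u))\,dW_i(u),\qquad X_i(0)=x_0, \tag{1.1}$$

and the $W_i$ are independent standard Brownian motions. The function $\sigma$ is known. The target is the restriction of $b$ to a set $A\subset\mathbb R$, which need not be compact.

Comte and Genon-Catalot (2020a), hereafter CGC, minimize a least squares contrast on spaces of increasing dimension. They then select the dimension by penalization, among those for which the empirical Gram matrix is stable. Their main results, Theorems 3.1 and 3.2, state that the selected estimator balances bias and variance, for bounded and unbounded $\sigma$ respectively. Stability conditions of this kind go back to Cohen, Davenport and Leviatan (2013). Comte and Marie (2023, 2025) have since treated correlated paths and equations with an explanatory process, with $\sigma$ bounded. We know of no later simplification of the original proofs.

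Those proofs have four parts. The noise is controlled by the chaining argument of Baraud, Comte and Viennet (2001). Three events are introduced: one for the random collection, one for the empirical norm and one for the norm weighted by $\sigma$. The random penalty is compared from both sides with a deterministic one. A further step passes to the integral norm. Several of these steps are referred to the regression papers of Comte and Genon-Catalot (2019, 2020b).

The present proof rests on three observations.

1. The random collection is defined by a threshold on the smallest eigenvalue of the empirical Gram matrix. Suppose this matrix is within half the threshold of its mean. Then the inclusions between collections and the equivalence of norms follow at once, and both risks can be bounded together.
2. Averaging the exponential martingale over a Gaussian direction, and then over the scale of that Gaussian, bounds the noise by its own random bracket. This needs no chaining, net or peeling, and no event for the weighted norm.
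3. The random penalty therefore absorbs the noise directly. Only an upper bound on its mean, at one deterministic dimension, remains to be proved.

The ingredients have a history. Averaging exponential martingales is the method of mixtures of Robbins and Siegmund (1970). For Gaussian mixtures of vector martingales, see de la Peña, Klass and Lai (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). Related bounds adapted to a random bracket are in Whitehouse, Wu and Ramdas (2023) and Janz (2026). Marushkevych, Pina and Podolskij (2026) use mixtures to estimate Ornstein–Uhlenbeck drift matrices. The matrix Bernstein inequality is already used for the random collection in Comte and Genon-Catalot (2019), and our comparison of contrasts is the usual one in model selection. What is new is the way these tools are combined. No result of CGC or of the two regression papers is used.

Section 2 defines the estimators and Section 3 states the results. Section 4 contains brief remarks and Section 5 the proofs. The two general inequalities on which the proofs rely, matrix Bernstein and Burkholder–Davis–Gundy, are stated in Section 6.

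## 2. Projection estimators of the drift

### 2.1. Assumptions

As in CGC, either $b$ is $C^1$ and $\sigma$ is $C^2$, both with linear growth, or $b$ is Lipschitz and $\sigma$ is Hölder with exponent in $[1/2,1]$. Let $f_T$ be the probability density defined by

$$\int h f_T=\frac1T\,\mathbb E\int_0^T h(X_1(u))\,du\qquad (h\ge0).$$

All moments of $b$ and $\sigma$ under $f_T$ are finite. We write $n=NT$ and assume $T\ge1$ and $n\ge2$.

### 2.2. Definition of the estimators

Put $h_A=h\mathbf 1_A$. The norms of $\mathbb L^2(A,dx)$ and $\mathbb L^2(A,f_T\,dx)$ are $\|\cdot\|$ and $\|\cdot\|_{f_T}$, and $\|\cdot\|_\infty$ is the supremum norm on $A$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|_{\rm op}$. Set

$$\langle s,t\rangle_N=\frac1n\sum_{i=1}^N\int_0^T(st)(X_i(u))\,du,\qquad 
\nu_N(t)=\frac1n\sum_{i=1}^N\int_0^T(t\sigma)(X_i(u))\,dW_i(u),$$

and $\|t\|_N^2=\langle t,t\rangle_N$. If $t$ vanishes outside $A$, then $\mathbb E\|t\|_N^2=\|t\|_{f_T}^2$.

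For $m\ge1$, let $S_m$ be spanned by bounded functions $\varphi_0,\dots,\varphi_{m-1}$ that vanish outside $A$ and are orthonormal in $\mathbb L^2(A,dx)$. Write $\Phi_m=(\varphi_0,\dots,\varphi_{m-1})'$. In this basis, denote the matrices of the quadratic forms

$$\|t\|_N^2,\quad \|t\|_{f_T}^2,\quad \|\sigma t\|_N^2,\quad \|\sigma t\|_{f_T}^2
\qquad\text{by}\qquad
\widehat\Psi_m,\quad\Psi_m,\quad\widehat\Psi_{m,\sigma^2},\quad\Psi_{m,\sigma^2}.$$

Let $\rho_m=\|\Psi_m^{-1}\|_{\rm op}$ and $\hat\rho_m=\|\widehat\Psi_m^{-1}\|_{\rm op}$, with value $+\infty$ for a singular matrix. The contrast on $S_m$ is

$$\gamma_N(t)=\|t\|_N^2-\frac2n\sum_{i=1}^N\int_0^Tt(X_i(u))\,dX_i(u)=\|t\|_N^2-2\langle t,b_A\rangle_N-2\nu_N(t). \tag{2.1}$$

When $\widehat\Psi_m$ is invertible, its minimizer is

$$\hat b_m=\Phi_m'\widehat\Psi_m^{-1}\widehat Z_m,\qquad \widehat Z_m=\frac1n\sum_{i=1}^N\int_0^T\Phi_m(X_i(u))\,dX_i(u), \tag{2.2}$$

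and $\gamma_N(\hat b_m)=-\|\hat b_m\|_N^2$.

## 3. Data-driven procedure

We keep the two basic assumptions of CGC.

**(A1)** The spaces $S_m$ are nested, and $\sup_{x\in A}|\Phi_m(x)|^2\le c_\varphi^2m$ for all $m$.

**(A2)** $\|f_T\|_\infty<\infty$.

Neither (A1) nor the procedure depends on the orthonormal basis chosen in $S_m$. We may thus take the $\Phi_m$ to be the initial segments of one sequence. Fix

$$0<\theta\le\mathfrak d_T:=\frac1{96\,T}\Big(3\wedge\frac1{\|f_T\|_\infty}\Big). \tag{3.1}$$

Here $\mathfrak d_T$ is the constant of CGC, with their value $c_0=96$. Define

$$\widehat{\mathcal M}_N(\theta)=\Big\{1\le m\le n:\ c_\varphi^2m(\hat\rho_m^2\vee1)\le\frac{\theta n}{\log n}\Big\},$$

$$\mathcal M_N(\theta)=\Big\{1\le m\le n:\ c_\varphi^2m(\rho_m^2\vee1)\le\frac{\theta n}{4\log n}\Big\}.$$

Given a nonnegative, possibly random, penalty, select

$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}_N(\theta)}\big\{-\|\hat b_m\|_N^2+\operatorname{pen}(m)\big\}. \tag{3.2}$$

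If the collection is empty, set $\hat b_{\hat m}=0$. Throughout, $\|\cdot\|_*$ stands for either $\|\cdot\|_N$ or $\|\cdot\|_{f_T}$.

### 3.1. Case of bounded $\sigma_A$

**Theorem 3.1.** *Assume (A1), (A2) and $\|\sigma_A\|_\infty<\infty$. In (3.2), use*

$$\operatorname{pen}_1(m)=\kappa\|\sigma_A\|_\infty^2\frac m{NT},\qquad\kappa\ge144.$$

*Then, for both norms,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_*^2\le26\inf_{m\in\mathcal M_N(\theta)}\Big(\inf_{t\in S_m}\|b_A-t\|_{f_T}^2+\operatorname{pen}_1(m)\Big)+\frac{C}{NT}\Big(\int(b_A^4+\sigma_A^4)f_T\Big)^{1/2},$$

*where $C$ is a numerical constant.*

The choice $\theta=\mathfrak d_T$ gives Theorem 3.1 of CGC.

### 3.2. Case of unbounded $\sigma_A$

The role of $\|\sigma_A\|_\infty^2$ is now played by

$$v_m=\|\Psi_m^{-1/2}\Psi_{m,\sigma^2}\Psi_m^{-1/2}\|_{\rm op},\qquad 
\hat v_m=\|\widehat\Psi_m^{-1/2}\widehat\Psi_{m,\sigma^2}\widehat\Psi_m^{-1/2}\|_{\rm op}.$$

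For nonnegative weights $(\ell_m)$, put

$$\widehat{\operatorname{pen}}_2(m)=\kappa_1\frac{m(1+\ell_m)(1+\hat v_m)}{NT},\qquad 
\operatorname{pen}_2(m)=\kappa_1\frac{m(1+\ell_m)(1+v_m)}{NT}.$$

We allow any basis satisfying the following growth condition. It holds automatically for the bases considered by CGC (Section 3.3).

**(G)** There are $c,\beta>0$ such that $\rho_m^2\ge cm^\beta$ for all $m$.

**Theorem 3.2.** *Assume (A1), (A2) and (G). Suppose that $\ell_m\le NT$ for $m\in\mathcal M_N(\theta)$, and that*

$$\sum_{m\in\mathcal M_N(16\theta)}m\rho_me^{-m\ell_m}\le\Sigma. \tag{3.3}$$

*In (3.2), use $\widehat{\operatorname{pen}}_2$ with $\kappa_1\ge216$. Then, for both norms,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_*^2\le48\inf_{m\in\mathcal M_N(\theta)}\Big(\inf_{t\in S_m}\|b_A-t\|_{f_T}^2+\operatorname{pen}_2(m)\Big)+\frac{C'}{NT}.$$

*The constant $C'$ depends only on $\kappa_1,c_\varphi,c,\beta,\Sigma$ and on upper bounds for $\int b_A^4f_T$ and $\int|\sigma_A|^qf_T$, where $q=6\vee(4+8/\beta)$.*

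### 3.3. About assumption (G)

For the Laguerre basis, $A=\mathbb R^+$ and $S_m=\{P(x)e^{-x}:\deg P<m\}$. For the Hermite basis, $A=\mathbb R$ and $S_m=\{P(x)e^{-x^2/2}:\deg P<m\}$. Both bases are uniformly bounded, so (A1) holds with a numerical $c_\varphi$. The growth of $\rho_m$ for these bases was noted by Comte and Genon-Catalot (2019, Proposition 8). The following version has constants that do not depend on $f_T$.

**Proposition 3.1.** *Condition (G) holds with a numerical constant $c$, with $\beta=1$ for the Laguerre basis and $\beta=1/3$ for the Hermite basis.*

Theorem 3.2 of CGC concerns these two bases, a particular value $\theta=\mathfrak f_T\le\mathfrak d_T$, and weights $1\le\ell_m\le NT$ satisfying (3.3). It therefore follows from Theorem 3.2 and Proposition 3.1. Its remainder involves the moment of $\sigma_A$ of order $18$ (Laguerre) or $37.6$ (Hermite), whereas ours involves the order $12$ or $28$. Its assumptions (A3), a faster growth of $\rho_m$, and (A4), a positive lower bound on $\sigma^2$, are not needed.

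## 4. Concluding remarks

The argument uses (1.1) only through the independence and common law of the paths, the decomposition (2.1) and the stated moments. It applies unchanged to i.i.d. initial values independent of the Brownian motions, provided (A2) and the moment conditions hold for the corresponding $f_T$.

The square on $\hat\rho_m$ in the definition of the collection is what makes a single event sufficient. It places the eigenvalue threshold at the scale of the fluctuations of $\widehat\Psi_m$. We do not address whether the square can be removed, and the values $144$ and $216$ are not meant for practical calibration.

## 5. Proofs

The notation $x\lesssim y$ means $x\le Cy$ with $C$ numerical. Write $\mathcal M$, $\widehat{\mathcal M}$, $\mathcal M^+$ for $\mathcal M_N(\theta)$, $\widehat{\mathcal M}_N(\theta)$, $\mathcal M_N(16\theta)$. We assume $\mathcal M\ne\emptyset$, since otherwise the bounds are infinite.

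### 5.1. Proofs of Theorems 3.1 and 3.2

Let $\lambda_m=1/\rho_m$ and $\hat\lambda_m=1/\hat\rho_m$ be the smallest eigenvalues of $\Psi_m$ and $\widehat\Psi_m$, and put

$$\varepsilon_m=\Big(\frac{c_\varphi^2m\log n}{\theta n}\Big)^{1/2}.$$

For $m\le n$, the definitions read

$$m\in\mathcal M\Leftrightarrow\lambda_m\wedge1\ge2\varepsilon_m,\qquad 
m\in\widehat{\mathcal M}\Leftrightarrow\hat\lambda_m\wedge1\ge\varepsilon_m,\qquad 
m\in\mathcal M^+\Leftrightarrow\lambda_m\wedge1\ge\frac{\varepsilon_m}2. \tag{5.1}$$

Let $M$ be the largest integer $m\le n$ with $\varepsilon_m\le1$, and define

$$\Omega=\big\{\|\widehat\Psi_m-\Psi_m\|_{\rm op}\le\varepsilon_m/2\ \text{ for all }m\le M\big\}.$$

On $\Omega$ we have $|\hat\lambda_m-\lambda_m|\le\varepsilon_m/2$ for $m\le M$, so (5.1) gives $\mathcal M\subset\widehat{\mathcal M}\subset\mathcal M^+$. Moreover, on $B_k:=\Omega\cap\{k\in\widehat{\mathcal M}\}$, every $t\in S_k$ satisfies

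$$\big|\|t\|_N^2-\|t\|_{f_T}^2\big|\le\tfrac12\varepsilon_k\|t\|^2\le\tfrac12\|t\|_N^2 .$$

That is,

$$\tfrac12\|t\|_N^2\le\|t\|_{f_T}^2\le\tfrac32\|t\|_N^2\qquad\text{on }B_k,\text{ for all }t\in S_k. \tag{5.2}$$

The complement of $\Omega$ is negligible.

**Lemma 5.1.** *Under (A1) and (A2), for any penalty,*

$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_*^2\mathbf 1_{\Omega^c}\big]\lesssim\frac1n\Big(\int(b_A^4+\sigma_A^4)f_T\Big)^{1/2}.$$

For $k\in\mathcal M^+$ the matrix $\Psi_k$ is invertible. We measure the noise and its bracket by

$$\chi_k^2=\sup_{t\in S_k,\ \|t\|_{f_T}=1}n\,\nu_N^2(t),\qquad w_k=\sup_{t\in S_k,\ \|t\|_{f_T}=1}\|\sigma t\|_N^2 .$$

Since $\hat v_k$ is the supremum of $\|\sigma t\|_N^2/\|t\|_N^2$ over $S_k\setminus\{0\}$, (5.2) gives

$$\tfrac12w_k\le\hat v_k\le\tfrac32w_k\qquad\text{on }B_k. \tag{5.3}$$

**Lemma 5.2.** *Let $k\in\mathcal M^+$, $a>0$ and $U=a\vee w_k$. For every $x\ge0$ and every event $B$,*

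$$\mathbb E\big[(\chi_k^2-12xU)_+\mathbf 1_B\big]\le7e^{k/4-x}\Big(\frac{\mathbb E[U^3\mathbf 1_B]}a\Big)^{1/2}.$$

*The common step.* Fix $m\in\mathcal M$ and $h\in S_m$, and work on $\Omega$. Put $k=m\vee\hat m$ and $t=\hat b_{\hat m}-h$. Then $k\in\widehat{\mathcal M}$ and $t\in S_k$. As $m\in\widehat{\mathcal M}$, we have

$$\gamma_N(\hat b_{\hat m})+\operatorname{pen}(\hat m)\le\gamma_N(h)+\operatorname{pen}(m).$$

By (2.1), this is

$$\|t\|_N^2\le2\langle t,b_A-h\rangle_N+2\nu_N(t)+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$

The first term on the right is at most $\frac14\|t\|_N^2+4\|b_A-h\|_N^2$. By (5.2), the second is at most

$$\tfrac16\|t\|_{f_T}^2+6\chi_k^2/n\le\tfrac14\|t\|_N^2+6\chi_k^2/n .$$

Also $\operatorname{pen}(k)\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$, because $k\in\{m,\hat m\}$. Hence

$$\|t\|_N^2\le8\|b_A-h\|_N^2+4\operatorname{pen}(m)+2\big(6\chi_k^2/n-\operatorname{pen}(k)\big)_+ .$$

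For either norm, (5.2) gives $\|\hat b_{\hat m}-b_A\|_*^2\le3\|t\|_N^2+2\|b_A-h\|_*^2$. Taking expectations,

$$\mathbb E\big[\|\hat b_{\hat m}-b_A\|_*^2\mathbf 1_\Omega\big]\le26\|b_A-h\|_{f_T}^2+12\,\mathbb E[\operatorname{pen}(m)\mathbf 1_\Omega]+6\Delta, \tag{5.4}$$

where

$$\Delta=\sum_{k\in\mathcal M^+}\mathbb E\big[(6\chi_k^2/n-\operatorname{pen}(k))_+\mathbf 1_{B_k}\big].$$

*End of the proof of Theorem 3.1.* If $\sigma_A=0$, then $\Delta=0$. Otherwise apply Lemma 5.2 with $a=2\|\sigma_A\|_\infty^2$, $x=k$ and $B=B_k$. On $B_k$ we have $w_k\le2\hat v_k\le a$, so $U=a$ and $n\operatorname{pen}_1(k)\ge72xU$. Therefore

$$\Delta\le\frac{84\|\sigma_A\|_\infty^2}n\sum_{k\ge1}e^{-3k/4}\le\operatorname{pen}_1(m).$$

Insert this in (5.4), add the bound of Lemma 5.1 and minimize over $h$ and $m$. $\square$

*End of the proof of Theorem 3.2.* Apply Lemma 5.2 with $a=1$, $x=\frac32k(1+\ell_k)$ and $B=B_k$. On $B_k$, (5.3) gives $U\le2(1+\hat v_k)$, so again $n\,\widehat{\operatorname{pen}}_2(k)\ge72xU$.

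If $t\in S_k$ and $\|t\|_{f_T}=1$, then $1\le\|t\|_\infty^2\le c_\varphi^2k\rho_k$ by (A1). Thus $U\le c_\varphi^2k\rho_k(1+\|\sigma_A\|_N^2)$. Put $J=\int(1+\sigma_A^2)^3f_T$. Jensen's inequality and (3.3) give

$$\Delta\le\frac{42c_\varphi^3J^{1/2}}n\sum_{k\in\mathcal M^+}\big(k\rho_ke^{-k\ell_k}\big)^{3/2}\le\frac{42c_\varphi^3J^{1/2}\,\Sigma^{3/2}}n .$$

The theorem now follows from (5.4), Lemma 5.1 and the next lemma. $\square$

**Lemma 5.3.** *Under the assumptions of Theorem 3.2, for $m\in\mathcal M$,*

$$\mathbb E\big[\widehat{\operatorname{pen}}_2(m)\mathbf 1_\Omega\big]\le4\operatorname{pen}_2(m)+\kappa_1C''/n,$$

*where $C''$ depends only on $c_\varphi$, $c$, $\beta$ and an upper bound for $\int|\sigma_A|^{4+8/\beta}f_T$.*

### 5.2. Proof of Lemma 5.1

The matrix $\widehat\Psi_m$ is the average of the $N$ i.i.d. nonnegative matrices $T^{-1}\int_0^T(\Phi_m\Phi_m')(X_i(u))\,du$. Each has norm at most $c_\varphi^2m$, and $\|\Psi_m\|_{\rm op}\le\|f_T\|_\infty$. By (3.1), $\theta T(\|f_T\|_\infty+1/6)\le1/64$. So for $m\le M$, inequality (6.1) gives

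$$\mathbb P\big(\|\widehat\Psi_m-\Psi_m\|_{\rm op}>\varepsilon_m/2\big)\le2m\exp\Big(-\frac{\log n}{8\theta T(\|f_T\|_\infty+1/6)}\Big)\le2mn^{-8}.$$

Summing over $m\le M$, we get $\mathbb P(\Omega^c)\le2n^{-6}$.

Next, $c_\varphi^2M\le\theta n/\log n\le n$. For $m\in\widehat{\mathcal M}$, (2.2) and (5.1) yield

$$\|\hat b_m\|_*^2\le\|\hat b_m\|_\infty^2\le\frac{c_\varphi^2m}{\varepsilon_m^2}|\widehat Z_m|^2\le n|\widehat Z_M|^2 .$$

By Jensen's inequality, (6.3) and the bound $|\Phi_M|^2\le n\mathbf 1_A$,

$$\mathbb E|\widehat Z_M|^4\le\mathbb E\Big|\frac1T\int_0^T\Phi_M(X_1(u))\,dX_1(u)\Big|^4\lesssim n^2\int(b_A^4+\sigma_A^4)f_T .$$

Since also $\mathbb E\|b_A\|_*^4\le\int b_A^4f_T$, we obtain

$$\mathbb E\|\hat b_{\hat m}-b_A\|_*^4\lesssim n^4\int(b_A^4+\sigma_A^4)f_T .$$

The Cauchy–Schwarz inequality concludes the proof. $\square$

### 5.3. Proof of Lemma 5.2

Let $e_1,\dots,e_k$ be a basis of $S_k$ that is orthonormal for $\|\cdot\|_{f_T}$. Put $\xi=(\sqrt n\,\nu_N(e_j))_{j\le k}$, so that $\chi_k^2=|\xi|^2$.

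For $z\in\mathbb R^k$, the variable $z'\xi$ is the terminal value of a continuous martingale started at $0$. Its terminal bracket is $\|\sigma\sum_jz_je_j\|_N^2\le U|z|^2$. The associated exponential is a supermartingale, so

$$\mathbb E\exp\big(z'\xi-U|z|^2/2\big)\le1 .$$

Integrate in $z$ against the law $\mathcal N(0,\tau^{-1}\mathrm{Id}_k)$. By Tonelli's theorem, for every $\tau>0$,

$$\mathbb E\Big[\Big(\frac\tau{\tau+U}\Big)^{k/2}\exp\Big(\frac{\chi_k^2}{2(\tau+U)}\Big)\Big]\le1 .$$

Now integrate in $\tau$ against the probability density $a\tau^{-2}$ on $[a,\infty)$. Inside the expectation, keep only the interval $U\le\tau\le2U$, which has mass $a/(2U)$. This gives

$$\mathbb E\Big[\frac1U\exp\Big(\frac{\chi_k^2}{6U}\Big)\Big]\le\frac{2^{1+k/2}}a. \tag{5.5}$$

Finally, $y_+\le e^{y-1}$ for all real $y$, whence

$$(\chi_k^2-12xU)_+\mathbf 1_B\le12e^{-1-x}\cdot U^{3/2}\mathbf 1_B\cdot U^{-1/2}\exp\Big(\frac{\chi_k^2}{12U}\Big).$$

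Apply the Cauchy–Schwarz inequality and (5.5), and note that $12\sqrt2/e<7$ and $2^{k/4}\le e^{k/4}$. $\square$

### 5.4. Proof of Lemma 5.3

We have $w_m=\|N^{-1}\sum_iY_i\|_{\rm op}$, where

$$Y_i=\Psi_m^{-1/2}\Big(\frac1T\int_0^T(\sigma^2\Phi_m\Phi_m')(X_i(u))\,du\Big)\Psi_m^{-1/2}.$$

These matrices are i.i.d. and nonnegative, and $\|\mathbb EY_1\|_{\rm op}=v_m$. Put $R=N/\log(2m)$ and $p=2+4/\beta$. Apply (6.2) to the matrices $Y_i\mathbf 1_{\{\|Y_i\|_{\rm op}\le R\}}$, whose mean has norm at most $v_m$. Bound the remaining part by the triangle inequality. This gives

$$\mathbb Ew_m\le2v_m+1+r,\qquad r:=R^{1-p}\,\mathbb E\|Y_1\|_{\rm op}^p .$$

By (A1) and Jensen's inequality, $\mathbb E\|Y_1\|_{\rm op}^p\le(c_\varphi^2m\rho_m)^p\int|\sigma_A|^{2p}f_T$. Since $m\in\mathcal M$, we have $N\ge c_\varphi^2m\rho_m^2\log n$. By (G), $\rho_m^{2-p}\le c^{-2/\beta}m^{-2}$. Thus

$$r\le c_\varphi^2m\rho_m^{2-p}\Big(\frac{\log 2m}{\log n}\Big)^{p-1}\int|\sigma_A|^{2p}f_T\le\frac D{(\log n)^{p-1}},$$

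where

$$D=c_\varphi^2c^{-2/\beta}\Big(\sup_{j\ge1}\frac{(\log2j)^{p-1}}j\Big)\int|\sigma_A|^{2p}f_T .$$

As $B_m=\Omega$, (5.3) gives

$$\mathbb E[(1+\hat v_m)\mathbf 1_\Omega]\le1+\tfrac32\mathbb Ew_m\le4(1+v_m)+\tfrac32(r-1)_+ .$$

Multiply by $\kappa_1m(1+\ell_m)/n$. The last term vanishes unless $n\le n_0:=\exp(D^{1/(p-1)})$. In that case $m(1+\ell_m)\le2n_0^2$ and $r\le D(\log2)^{1-p}$. The lemma follows with $C''=3n_0^2D(\log2)^{1-p}$. $\square$

### 5.5. Proof of Proposition 3.1

Since $f_T$ is a probability density, $1/\rho_m\le\|t\|_\infty^2/\|t\|^2$ for every nonzero $t\in S_m$.

In the Laguerre case, take $t(x)=x^je^{-x}$ with $j=m-1$. The ratio equals $2$ if $j=0$. If $j\ge1$, Stirling's inequality bounds it by

$$\frac{2(2j/e)^{2j}}{(2j)!}\le\frac1{\sqrt{\pi j}} .$$

In both cases $\rho_m^2\ge m/4$.

In the Hermite case, take the normalized Hermite function $t=\varphi_{m-1}$. It satisfies $\|t\|_\infty\le C_\infty m^{-1/12}$ with $C_\infty$ numerical (Szegő (1975), Theorem 8.91.3). Hence $\rho_m^2\ge C_\infty^{-4}m^{1/3}$. $\square$

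## 6. Two theoretical tools

**Theorem 6.1** (Matrix Bernstein; Tropp (2015), Theorem 1.6.2). *Let $G_1,\dots,G_N$ be independent, centered, symmetric $m\times m$ random matrices with $\|G_i\|_{\rm op}\le L$. Put $G=\sum_iG_i$ and $v=\|\mathbb EG^2\|_{\rm op}$. Then, for $x>0$,*

$$\mathbb P(\|G\|_{\rm op}\ge x)\le2m\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big),\qquad 
\mathbb E\|G\|_{\rm op}\le\sqrt{2v\log(2m)}+\frac L3\log(2m).$$

We use it for the average $\bar Y$ of $N$ i.i.d. symmetric matrices with $0\preccurlyeq Y_i\preccurlyeq R\,\mathrm{Id}_m$ and $\|\mathbb EY_1\|_{\rm op}\le\mu$. Take $G_i=(Y_i-\mathbb EY_i)/N$ and $L=R/N$. Since $Y_i^2\preccurlyeq RY_i$, we have $v\le R\mu/N$. Therefore

$$\mathbb P\big(\|\bar Y-\mathbb E\bar Y\|_{\rm op}\ge x\big)\le2m\exp\Big(-\frac{Nx^2}{2R(\mu+x/3)}\Big) \tag{6.1}$$

and, using $\sqrt{2\mu y}\le\mu+y/2$,

$$\mathbb E\|\bar Y\|_{\rm op}\le2\mu+\frac{R\log(2m)}N . \tag{6.2}$$

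**Theorem 6.2** (Burkholder–Davis–Gundy). *Let $W$ be a real Brownian motion and $H$ a progressively measurable, square-integrable process in $\mathbb R^m$. Then, with $C$ numerical,*

$$\mathbb E\Big|\int_0^TH_u\,dW(u)\Big|^4\le C\,\mathbb E\Big(\int_0^T|H_u|^2du\Big)^2. \tag{6.3}$$

The case $m=1$ is in Revuz and Yor (1999), Chapter IV, Theorem 4.1. For general $m$, apply it to $z'H$ and integrate in $z$ against $\mathcal N(0,\mathrm{Id}_m)$. The constant is unchanged, because $\mathbb E_z(z'y)^4=3|y|^4$ and $\mathbb E_z(z'Qz)^2\le3(\operatorname{Tr}Q)^2$ for $Q\succcurlyeq0$.

## References

ABBASI-YADKORI, Y., PÁL, D. and SZEPESVÁRI, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

BARAUD, Y., COMTE, F. and VIENNET, G. (2001). Model selection for (auto-)regression with dependent data. *ESAIM Probab. Stat.* **5** 33–49.

COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

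COMTE, F. and GENON-CATALOT, V. (2019). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* doi:10.1007/s10463-019-00718-2.

COMTE, F. and GENON-CATALOT, V. (2020a). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48** 3336–3365.

COMTE, F. and GENON-CATALOT, V. (2020b). Regression function estimation on non compact support in an heteroscesdastic model. *Metrika* **83** 93–128.

COMTE, F. and MARIE, N. (2023). Nonparametric drift estimation from diffusions with correlated Brownian motions. *J. Multivariate Anal.* **198**. arXiv:2210.13173.

COMTE, F. and MARIE, N. (2025). Nonparametric estimation in SDE models involving an explanatory process. arXiv:2507.06098.

DE LA PEÑA, V. H., KLASS, M. J. and LAI, T. L. (2009). Theory and applications of multivariate self-normalized processes. *Stochastic Process. Appl.* **119** 4210–4227.

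JANZ, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

MARUSHKEVYCH, D., PINA, F. and PODOLSKIJ, M. (2026). Weighted nuclear elastic net estimation of (near-) low-rank drift matrices in Ornstein–Uhlenbeck processes. arXiv:2608.12838.

REVUZ, D. and YOR, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

ROBBINS, H. and SIEGMUND, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41** 1410–1429.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230. arXiv:1501.01571.

WHITEHOUSE, J., WU, Z. S. and RAMDAS, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
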